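# Lower Isometry of Random Toeplitz-Block Sensing Matrices: The Sharp Order and Its Implications for Sparse Signal Processing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study sensing matrices made of $m$ independent $n\times p$ Toeplitz blocks with random sign seeds. Write $N=mp$ and $k_*=\min\{k,p\}$. For $k\ge2$ and fixed distortion, we show that the lower half of the restricted isometry property of order $k$ holds with high probability once $n$ is of order $k\log(eN/k)+k_*\log k_*$, and that this order is necessary. In particular, $O(k\log N)$ measurements suffice for stable and noise-robust recovery of all $k$-sparse signals by $\ell_1$ minimization, whatever the number of blocks. No matrix does better, up to a constant factor, when $k\le N^{1-\epsilon}$ for a fixed $\epsilon>0$. The same number of measurements gives exact model selection in Gaussian noise by a multi-stage lasso, provided the nonzero entries exceed a constant times $\sqrt{\log N}$ times the noise level.

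**Keywords:** Additive energy, compressed sensing, model selection, restricted isometry, sparsity, Toeplitz blocks

## 1. INTRODUCTION

Let a signal $x\in\mathbb R^N$ be observed through $y=Ax+w$, where $A$ is an $n\times N$ sensing matrix and $w$ is noise. If $A$ has independent Gaussian entries, then $O(k\log(eN/k))$ rows allow $\ell_1$ minimization to recover every signal with at most $k$ nonzero entries [1]. For $k\ge2$, every matrix with this recovery property needs that order of rows [2].

A linear, time-invariant system with several inputs and one output does not offer independent entries. Its matrix is a row of Toeplitz blocks. Bajwa [3] bounded the coherence and spectral norm of such matrices and deduced noiseless recovery from order $\max\{k\log^2N,\log^3N\}$ measurements. He also deduced model selection from order $\max\{k\log N,\log^3N\}$ measurements. Both results assume that the signal has random support and signs, and that the number of blocks is at least proportional to $n$. We remove these assumptions and reduce the number of measurements.

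### 1.1 Our Contribution

Throughout, $N=mp\ge2$, $1\le k\le N$, and

$$A=\begin{bmatrix}T^1&\cdots&T^m\end{bmatrix},\qquad T^i_{t,l}=s^i_{p+t-l}\quad(1\le t\le n,\ 1\le l\le p),\tag{1}$$

where the $s^i_j$ are independent and uniform on $\{\pm1/\sqrt n\}$. Define

$$k_*=\min\{k,p\},\qquad n_*=k\log(eN/k)+k_*\log k_*\ \le\ k\log(eN).$$

The geometric property we study is the *lower isometry bound*

$$\|Ax\|_2^2\ge(1-\delta)\|x\|_2^2\quad\text{for all $k$-sparse }x\in\mathbb R^N.\tag{2}$$

Section 2 shows that, for fixed $\delta\in(0,1)$ and $k\ge2$, the number of rows needed for (2) is $\Theta(n_*)$ for all $m$ and $p$. Section 3 deduces uniform recovery, and model selection for sufficiently large coefficients, from $O(n_*)$ rows. This is the Gaussian order $k\log(eN/k)$ whenever $k\le N^{1-\epsilon}$, or $p\log p=O(k)$, or $k=O(m)$. The last case contains the whole regime of [3]. We neither prove nor use the upper half of the restricted isometry property (RIP).

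### 1.2 Relationship to Previous Work

For a single block, the RIP was established with order $k^2\log N$ rows in [4] and $(k\log N)^{3/2}$ rows in [5]. Krahmer, Mendelson and Rauhut [6] reduced this to $k\log^2k\log^2N$. Their theorem also covers (1), which is a submatrix of a random circulant matrix, and it is the best published uniform guarantee for (1) that we know. Rauhut [7] obtained order $k\log^2N$ for one signal with random signs.

Better bounds are known when the rows are *also* chosen at random. Mendelson, Rauhut and Ward [8] then reach the Gaussian order for $k\lesssim\sqrt{N/\log N}$, and Huang, Pang and Xu [9] reach $k\log^2k\log N$ for $k\lesssim N/\log^4N$. These results do not apply to the consecutive rows in (1). As in [8], we base recovery on a lower bound alone.

Several ideas in our proofs have precedents.

- Describing a large spectrum by a few frequencies goes back to Chang [10]. Lee [11] uses Riesz products for this purpose.
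- Lemma 2.3 is an energy form of Freiman's dimension lemma, proved in the spirit of the rank bounds in [12]. See [13] for other results linking energy and dimension.
- The greedy descent with one potential for all scales is due to Burstein, Iosevich and Krause [14, 15].
- Lemma 2.5 uses backward induction as in online learning [16], and the method of mixtures [17].
- The deductions in Section 3 follow [18, 19] and Zhang [20].

## 2. LOWER ISOMETRY OF RANDOM TOEPLITZ-BLOCK SENSING MATRICES

The letters $C,c$ denote positive constants, which are absolute unless a dependence is shown.

**THEOREM 2.1 (LOWER ISOMETRY BOUND).** *For every $\delta\in(0,1)$ there is $C_\delta$ such that, if $n\ge C_\delta n_*$, the matrix (1) satisfies (2) with probability at least $1-\exp(-c\delta^2n/k_*)$.*

Since we seek only a lower bound, we may discard some Fourier coefficients of $Ax$, and the choice may depend on $x$. Section 2.1 shows that after discarding a small part of the expected energy, the remaining frequencies have short descriptions. Section 2.2 turns these descriptions into a uniform estimate. Section 2.3 proves the converse.

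### 2.1 Short Descriptions of Spectra

Put $e(\omega)=e^{2\pi\mathrm i\omega}$ and $e_\theta(t)=e(\theta t/n)$. Integrals, norms and inner products of functions on $\mathbb Z_n$ refer to the uniform probability measure. Write $\hat f(\theta)=\langle f,e_\theta\rangle$, and let $P_E$ be the projection onto the frequencies in $E$.

Call $\sigma:\mathbb Z_n\to[0,\infty)$ an *$L$-profile* if $\sum_\theta\sigma(\theta)\le1$ and $\sigma(\theta)=\mathbb E|\hat f(\theta)|^2$ for a real centered Gaussian function $f$ supported on a fixed set $S$ with $|S|\le n/L$. Such a $\sigma$ is even and is bounded by $1/L$. Write $\sigma(E)=\sum_{\theta\in E}\sigma(\theta)$. A *level* is an integer $j$ with $L\le2^j\le nL$, and we set $\mu_j=9\cdot2^{-j}$.

**PROPOSITION 2.2 (SHORT DESCRIPTIONS).** *For every $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. If $n\ge3$ and $C_\gamma\log n\le L\le n$, there are functions $\ell_j$ from subsets of $\mathbb Z_n$ to $[0,\infty]$, with $\sum_Be^{-\ell_j(B)}\le1$, such that every $L$-profile admits disjoint sets $B_j$ satisfying*

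$$\sigma\le\mu_j\text{ on }B_j,\qquad\sum_j\mu_j|B_j|\le200,\qquad\sum_j\mu_j\ell_j(B_j)\le\gamma,\qquad\sigma\Big(\mathbb Z_n\setminus\bigcup_jB_j\Big)\le\gamma.\tag{3}$$

We will encode each $B_j$ by a binary string. The decoder knows $n,L,j$ and the fixed parameters, but not $\sigma$. Every list is preceded by its length in unary, so the code is prefix-free. Taking $\ell_j(B)$ to be the length of the shortest string for $B$, Kraft's inequality gives $\sum_Be^{-\ell_j(B)}\le1$.

The *cost* of strings of lengths $b_j$, one for each level, is $\sum_j2^{-j}b_j$. We assume $2\log n\le L\le n$, so there are at most $2L$ levels. We take $L$ large, and $o(1)$ means a quantity tending to zero as $L\to\infty$, uniformly in $n$ and $\sigma$. Let

$$\Lambda_j=\{\theta:2^{-j}<\sigma(\theta)\le2^{1-j}\},\qquad U_j=\bigcup_{i\le j}\Lambda_i.$$

Then $|U_j|\le2^j$, and the frequencies lying in no $\Lambda_j$ have mass at most $2/L$.

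**LEMMA 2.3 (ENERGY AND DIMENSION).** *Let $E\subset\mathbb Z$ be finite. Let $v$ map $E$ into a real vector space, with $v(a)+v(b)=v(c)+v(d)$ whenever $a+b=c+d$. If $|T|\le D\dim\operatorname{span}v(T)$ for every $T\subset E$, then every $z\in\mathbb C^E$ satisfies*

$$\sum_{a+b=c+d}|z_az_bz_cz_d|\le9D\Big(\sum_a|z_a|^2\Big)^2.$$

*Proof.* Let $z\ge0$ maximize the left side on the unit sphere, with value $\Lambda$ and support $T$. The Lagrange condition is

$$\Lambda z_a=\sum_{b,c,d:\ a+b=c+d}z_bz_cz_d\qquad(a\in T).$$

Put $\alpha(u)=\sum_{d-b=u}z_bz_d$ and $\beta(u)=\sum_{c+d=u}z_cz_d$, so that $\sum\alpha^2=\sum\beta^2=\Lambda$. For a linear functional $\phi$, let $z'_a=z_a\phi(v(a))$. Multiplying the Lagrange condition by $\phi(v(a))=\phi(v(c))+\phi(v(d))-\phi(v(b))$ gives

$$\Lambda z'_a=\sum_{c\in T}\big(2\alpha(a-c)-\beta(a+c)\big)z'_c.$$

The symmetric matrix on the right thus has eigenvalue $\Lambda$ with multiplicity at least $\dim\operatorname{span}v(T)\ge|T|/D$. Its Frobenius norm is at most $3\sqrt{|T|\Lambda}$. Hence $\Lambda^2|T|/D\le9|T|\Lambda$. $\square$

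**LEMMA 2.4 (COVERING THE LEVEL SETS).** *Fix $\epsilon\in(0,1)$ and let $L$ be large. Every $L$-profile admits sets $\mathcal C_j$ with $|\mathcal C_j|\le2^jL^{200}$ and*

$$\sum_j\sigma(\Lambda_j\setminus\mathcal C_j)\le C\epsilon^{1/12}+o(1)$$

*that can be encoded at cost $C\epsilon^{-2}(\log n)/L+o(1)$.*

*Proof.* Let $D=\lceil\epsilon L\rceil\ge2$. Step 1 treats the levels with $2^j\le L^{64}$, and Steps 2–4 treat the others.

**Step 1: the levels with $2^j\le L^{64}$.** If $\|h\|_4^4\le K\|h\|_2^4$ for all $h$ with spectrum in $E$, then

$$\sigma(E)\le\sqrt{K/L}.\tag{4}$$

Indeed, $\|P_Ef\|_2^2\le\|P_Ef\|_4\|f\|_{4/3}\le(K/L)^{1/4}\|P_Ef\|_2\|f\|_2$. Cancel, square and take expectations.

Split the frequencies at these levels into a bounded number of classes $B$. Each class lies in $[0,n/2)$ or in $[n/2,n)$, and its levels satisfy $M_0\le2^j<M_0L^{1/4}$ for some $M_0$. Within a class, $a+b\equiv c+d\pmod n$ implies equality in $\mathbb Z$. We treat each class separately and take unions of the resulting sets.

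Choose a maximal subset $\{u_1,\dots,u_r\}\subset B$ in which $a+b=c+d$ has only trivial solutions. Applying (4) with $K=2$ gives $r\le\sqrt2M_0L^{-1/4}$. By maximality, every $a\in B$ has the form $u_c+u_d-u_b$ or $(u_c+u_d)/2$. Call the coefficient vectors of such expressions *words*. There are at most $2r^3$ words in $\mathbb R^r$. For each $a\in B$ fix a word $\pi(a)$ with $\pi(a)\cdot u=a$.

Let $\mathcal R$ be the span of the vectors $\pi(a)+\pi(b)-\pi(c)-\pi(d)$ over all solutions of $a+b=c+d$ in $B$. Then $u\perp\mathcal R$, and the map $v(a)=\pi(a)+\mathcal R$ preserves these solutions.

Remove $D$ sets from $B$ in succession. Each has maximal mass among the remaining subsets whose vectors $v(a)$ are linearly independent. Their union satisfies the hypothesis of Lemma 2.3, so by (4) its mass is at most $3\sqrt{D/L}\le C\sqrt\epsilon$. An independent subset of the remainder $B'$ was a candidate in all $D$ rounds, so its mass is at most $1/D$.

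Choose a maximal independent subset $I\subset B'$ greedily, in order of increasing level. Then $v(I\cap U_j)$ spans $v(B'\cap U_j)$, and

$$\sum_j2^{-j}|I\cap U_j|\le2\sigma(I)\le2/D.$$

At level $j$, record $r$, at most $r$ quadruples of words generating $\mathcal R$, and the pairs $(\pi(a),a)$ for $a\in I\cap U_j$. These data determine $\pi\cdot u$ for every word $\pi$ in $\mathcal R+\operatorname{span}\pi(I\cap U_j)$. The integers so obtained form a set of size at most $2r^3\le2L^{192}$ that contains $B'\cap\Lambda_j$. The record takes $O(1+r\log L+|I\cap U_j|\log n)$ bits. The cost is therefore $O(L^{-1/4}\log L+(\log n)/D)$.

**Step 2: popular differences.** Now let $M=2^j>L^{64}$. The real or the imaginary part of $\hat f(\theta)$ has variance at least $\sigma(\theta)/2$, so $\mathbb E|\hat f(\theta)|^{-1/2}\le C\sigma(\theta)^{-1/4}$. We can thus fix one realization $f$, for all levels, with

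$$\|f\|_2\le C,\qquad\sum_{\sigma(\theta)>0}\sigma(\theta)^{5/4}|\hat f(\theta)|^{-1/2}\le C.\tag{5}$$

Put $c(\theta)=\sqrt{\sigma(\theta)}\,\hat f(\theta)/|\hat f(\theta)|$. Then $|c|>M^{-1/2}$ on $U_j$ and $\sum_{U_j}|c|\le\sqrt M$. For a symmetric set $H$ define

$$\deg(a)=\sqrt M\sum_{b\in U_j,\ a-b\in H}|c(b)|,\qquad E_j=\{a\in\Lambda_j:\deg(a)\le D\}.$$

Start from $H=\{0\}$. Add $\pm u$ to $H$, and update $E_j$, as long as some $u\notin H$ violates

$$|\{a\in E_j:a-u\in U_j\}|\le L^{-30}M.\tag{6}$$

Each addition raises by at least one the degrees of more than $L^{-30}M$ elements of $E_j$. This can happen to a given element at most $D+1$ times. The process therefore ends with $|H|\le L^{32}$, with $E_j$ symmetric, and with (6) valid for all $u\notin H$.

Form $X_j\subset U_j$ by including each $b$ independently with probability $\min\{1,\sqrt M|c(b)|/(\epsilon D)\}$. An element of $\Lambda_j\setminus E_j$ lies outside $X_j+H$ with probability at most $e^{-1/\epsilon}\le\epsilon$. Moreover,

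$$\mathbb E\sum_j2^{-j}|X_j|\le\frac1{\epsilon D}\sum_b|c(b)|\sum_{j:\ b\in U_j}2^{-j/2}\le\frac4{\epsilon D}.$$

By Markov's inequality, we can fix the $X_j$ so that the missed elements have total mass at most $3\epsilon$ and $\sum_j2^{-j}|X_j|\le12/(\epsilon D)$. It remains to cover most of the sets $E_j$.

**Step 3: discarding a set of small mass.** Let $\lambda=L^{-2}$ and $\Phi(z)=z^2/2-1+\cos z$. Starting from zero, define real functions

$$h_j=h_{j-1}+\sum_{a\in E_j}\kappa_ac(a)e_a,$$

where the numbers $\kappa_a=\kappa_{-a}\in[0,1]$ minimize

$$\int\Phi(\lambda h_j)-\lambda^4D\sum_{a\in E_j}\kappa_a\sigma(a).\tag{7}$$

Comparison with $\kappa=0$ at each level shows that the final function $h$ satisfies $\int\Phi(\lambda h)\le\lambda^4D$.

Since $\Phi(z)\ge C^{-1}\min\{z^2,z^4\}$, we have $h^2\le\tau+C\Phi(\lambda h)/(\lambda^4\tau)$ for $0<\tau\le\lambda^{-2}$. The choice $\tau=\sqrt\epsilon L$ gives $\|1_Sh\|_2^2\le C\sqrt\epsilon$. Hence

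$$\sum_{\kappa_a=1}\sqrt{\sigma(a)}\,|\hat f(a)|\le\langle h,f\rangle\le C\epsilon^{1/4}.$$

Write $\sigma=(\sqrt\sigma|\hat f|)^{1/3}(\sigma^{5/4}|\hat f|^{-1/2})^{2/3}$. Hölder's inequality and (5) show that $\{a:\kappa_a=1\}$ has mass at most $C\epsilon^{1/12}$. We discard this set.

If $a\in E_j$ and $\kappa_a<1$, the derivative of (7) in $\kappa_a=\kappa_{-a}$ is nonnegative. The Fourier coefficient of $\Phi'(\lambda h_j)=\lambda h_j-\sin(\lambda h_j)$ at $a$ therefore has modulus at least $\lambda^3D/\sqrt M$. Define

$$\varphi=\sin(\lambda h_j)-\lambda h_jP_H\cos(\lambda h_j)=-\Phi'(\lambda h_j)+\lambda h_jP_H\big(1-\cos(\lambda h_j)\big).$$

The Fourier coefficients of $1-\cos(\lambda h_j)$ are at most $\lambda^2/2$ in modulus, because $\|h_j\|_2\le1$. Since $\deg(a)\le D$, the last term contributes at most $\lambda^3D/(2\sqrt M)$ at $a$. Consequently,

$$|\hat\varphi(a)|\ge\lambda^3/\sqrt M\qquad(a\in E_j,\ \kappa_a<1).\tag{8}$$

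**Step 4: locating the remaining frequencies.** Expand $h_j$ in cosines and sines, and sample one term. This gives a random function $Y$ with $\mathbb EY=h_j/(2\sqrt M)$ that equals $0$, $\pm\operatorname{Re}e_b$ or $\pm\operatorname{Im}e_b$. Each $b\in U_j$ is used with probability at most $|c(b)|/\sqrt M$. By the symmetry of $|c|$ and Cauchy–Schwarz, every fixed function $F$ and set $V$ satisfy

$$\mathbb E\|P_V(FY)\|_2^2\le\sum_u|\hat F(u)|^2\rho_V(u),\qquad\rho_V(u)=\left(\frac{|\{a\in V:a-u\in U_j\}|}M\right)^{1/2}\le1.\tag{9}$$

Let $q=\lceil\lambda^2M\rceil$ and $\beta=2\lambda\sqrt M/q$, so that $q\beta^2\le4$. With independent copies $Y_1,\dots,Y_q$, set

$$G=\prod_{i=1}^q(1+\mathrm i\beta Y_i),\qquad\Psi=P_He^{\mathrm i\lambda h_j},\qquad R=G-\mathrm i\beta\Psi\sum_{i=1}^qY_i.$$

Let $G'$ be the product of the first $q-1$ factors. Both $|G|$ and $|G'|$ are at most $e^2$.

We have $\mathbb EG=(1+\mathrm i\lambda h_j/q)^q$ and $\|h_j\|_\infty\le\sqrt M$. Also $|(1+\mathrm iz/q)^q-e^{\mathrm iz}|\le z^2/q$ when $z^2\le q$. Thus $|\mathbb EG-e^{\mathrm i\lambda h_j}|\le h_j^2/M$, while $|\mathbb EG-\mathbb EG'|\le2\lambda|h_j|/q$. It follows that

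$$\|\mathbb EG'-e^{\mathrm i\lambda h_j}\|_2+\|\operatorname{Im}\mathbb ER-\varphi\|_2\le CM^{-1/2}.\tag{10}$$

Apply the Efron–Stein inequality, comparing each function with its value at $Y_i=0$. Together with (9), it gives

$$\mathbb E\|P_H(G'-\mathbb EG')\|_2^2\le4e^4\sqrt{|H|/M}\le CL^{-16}.$$

A second application, using (6), (9) and (10), gives

$$\mathbb E\|P_{E_j}(R-\mathbb ER)\|_2^2\le4\,\mathbb E\|P_{E_j}((G'-\Psi)Y_q)\|_2^2\le4e^4L^{-15}+4\,\mathbb E\|P_HG'-\Psi\|_2^2\le CL^{-15}.$$

Since $E_j$ is symmetric, we can fix the $Y_i$ so that $\|P_{E_j}(\operatorname{Im}R-\varphi)\|_2^2\le CL^{-15}$.

Let $X'_j$ consist of the frequencies $\pm b$ of the $Y_i$. Outside $X'_j+H$, the Fourier coefficients of $\operatorname{Im}R$ and $\operatorname{Im}G$ agree. Define

$$\mathcal C_j=\big((X_j\cup X'_j)+H\big)\cup\Big\{a:|\widehat{\operatorname{Im}G}(a)|\ge\lambda^3/(2\sqrt M)\Big\}.$$

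Parseval's identity gives $|\mathcal C_j|\le CML^{32}$. This set misses at most $CL^{-15}\lambda^{-6}M=CL^{-3}M$ of the frequencies in (8). Their mass, summed over all levels, is $O(L^{-2})$.

Recording $H$, $X_j$ and the $Y_i$ takes $O((|H|+|X_j|+q)\log n)$ bits and determines $\mathcal C_j$. The total cost is $O(\epsilon^{-2}(\log n)/L+L^{-2})$. $\square$

*Proof of Proposition 2.2.* We trim the sets $\mathcal C_j$ by approximating $\sigma$ on them. Fix a large integer $T$. For independent copies $f_1,\dots,f_T$ of the Gaussian function, put $\bar\sigma=T^{-1}\sum_t|\hat f_t|^2$. Since $\operatorname{Var}\bar\sigma(\theta)\le2\sigma(\theta)^2/T$, some realization satisfies

$$\sum_\theta\bar\sigma(\theta)\le3,\qquad\sigma(\mathcal N)\le24/T,\quad\text{where }\mathcal N=\{|\bar\sigma-\sigma|>\sigma/2\}.$$

For each $t$, consider the potential

$$\tfrac12\|u\|_4^2-\operatorname{Re}\langle u,f_t\rangle\ \ge\ -\tfrac12\|f_t\|_{4/3}^2\ \ge\ -\tfrac12L^{-1/2}\|f_t\|_2^2.$$

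Write $\nabla u=|u|^2u/\|u\|_4^2$, with $\nabla0=0$. Differentiating twice and using Hölder's inequality gives

$$\tfrac12\|u+v\|_4^2\le\tfrac12\|u\|_4^2+\operatorname{Re}\langle\nabla u,v\rangle+\tfrac32\|v\|_4^2.$$

Start with $u_t=0$ and visit the levels in increasing order, without resetting $u_t$. Put $\eta_j=2^{-j/2}/10$. Whenever $|\hat f_t(\theta)-\widehat{\nabla u_t}(\theta)|>\eta_j$ for some $\theta\in\mathcal C_j$, choose $\zeta\in\{\pm1,\pm\mathrm i\}$ with $\operatorname{Re}\langle f_t-\nabla u_t,\zeta e_\theta\rangle\ge\eta_j/2$, and add $\zeta\eta_je_\theta/6$ to $u_t$. This lowers the potential by at least $\eta_j^2/24$. The numbers $d_j$ of updates at level $j$ therefore satisfy $\sum_j2^{-j}d_j\le CTL^{-1/2}$.

Record the multiset of triples $(t,\theta,\zeta)$ used at each level. With $Q=4T|\mathcal C_j|$ and $\beta=L^{-202}$, the number of possibilities is at most

$$\binom{d_j+Q}{d_j}\le(2/\beta)^{d_j}e^{\beta Q}.$$

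These records cost $O(TL^{-1/2}\log L)=o(1)$. The records up to level $j$ determine a function $\psi_j$ with $|\psi_j-\sqrt{\bar\sigma}|\le\eta_j$ on $\mathcal C_j$. They also determine

$$K_j=\{\theta\in\mathcal C_j:\tfrac12\le2^{j/2}\psi_j(\theta)\le2\}\setminus\bigcup_{i<j}K_i.$$

The union of these sets contains every $(\Lambda_j\cap\mathcal C_j)\setminus\mathcal N$. On $K_j$ we have $0.16\le2^j\bar\sigma\le4.41$.

Finally, let $B_j=K_j\setminus\{\bar\sigma<\sigma/2\}$. The first two assertions of (3) follow from the last bounds. The removed points lie in $\mathcal N$, and their numbers $r_j$ satisfy $\sum_j2^{-j}r_j\le C/T$. Since $\binom{|K_j|}{r_j}\le T^{r_j}e^{|K_j|/T}$, recording them costs $O((\log T)/T)+o(1)$.

Encode $B_j$ by all the records at levels up to $j$, which at most doubles the cost. The total cost is $C\epsilon^{-2}(\log n)/L+C(\log T)/T+o(1)$, and the uncovered mass is at most $C\epsilon^{1/12}+24/T+o(1)$. Choose $\epsilon$ and $T$ in terms of $\gamma$, and then choose $C_\gamma$ large. $\square$

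### 2.2 From Descriptions to the Lower Isometry Bound

Put $\alpha=k\log(eN/k)/n$. The next lemma handles all levels together, so that their number does not enter the bound. Norms of vectors are now the usual unnormalized ones.

**LEMMA 2.5 (A MULTILEVEL GAUSSIAN BOUND).** *Let $g_{j\theta}$ be independent centered Gaussian vectors in $\mathbb R^N$ whose coordinates have variance at most $1/n$. For each level let $\mathcal V_j\subset\mathbb R^{\mathbb Z_n}$ be countable, with $\sum_{v\in\mathcal V_j}e^{-\ell_j(v)}\le1$. Given $v_j\in\mathcal V_j$, call a $k$-sparse $x$ admissible if $\|x\|_2\le1$ and $\mathbb E\langle g_{j\theta},x\rangle^2\le\mu_j$ whenever $v_j(\theta)\ne0$. Then, for $t>0$,*

$$\mathbb E\sup_{(v_j),\ x\text{ admissible}}\sum_j\Big[\sum_\theta v_j(\theta)\langle g_{j\theta},x\rangle-t\|v_j\|_2^2-\frac2t\mu_j\ell_j(v_j)\Big]\le\frac{3\alpha}t.$$

*Proof.* Let the levels be $j_0<j\le J$, and let $\mathbb E_j$ integrate out the vectors of level $j$. Put $u_j=\sum_{i\le j}\sum_\theta v_i(\theta)g_{i\theta}$ and $V_j=\sum_{i\le j}\|v_i\|_2^2$. Define

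$$W_J=\sup_{x\text{ admissible}}\langle u_J,x\rangle,\qquad W_{j-1}=\sup_{v_j}\Big(\mathbb E_jW_j-\frac t2\|v_j\|_2^2\Big).$$

Thus $W_j$ depends only on the $v_i$ and $g_{i\theta}$ with $i\le j$. Suprema and expectations preserve Lipschitz bounds, so $W_j$ is $\sqrt{\mu_j}\|v_j\|_2$-Lipschitz in the standard Gaussian variables generating level $j$. Set

$$\Delta_j=\sup_{(v_i)_{i\le j}}\Big(W_j-\mathbb E_jW_j-\frac t2\|v_j\|_2^2-\frac{\mu_j}t\sum_{i\le j}\ell_i(v_i)\Big).$$

Gaussian concentration and summation over $(v_i)_{i\le j}$ give $\mathbb Ee^{t\Delta_j/\mu_j}\le1$. Hence $\mathbb E\Delta_j\le0$. By definition,

$$W_j\le W_{j-1}+t\|v_j\|_2^2+\frac{\mu_j}t\sum_{i\le j}\ell_i(v_i)+\Delta_j.$$

Since $\sum_{j\ge i}\mu_j\le2\mu_i$, it suffices to prove $W_{j_0}\le3\alpha/t$.

Let $V_*=4k/(t^2n)$ and $\zeta\sim\mathcal N(0,1/V_*)$, and define

$$\Pi(u,V)=\frac1N\sum_l\mathbb E_\zeta e^{\zeta\sqrt n\,u(l)-\zeta^2V/2}=\frac1{N\sqrt{1+V/V_*}}\sum_l\exp\frac{n\,u(l)^2}{2(V_*+V)}.$$

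The first expression shows that $\mathbb E_j\Pi(u_j,V_j)\le\Pi(u_{j-1},V_{j-1})$. The second, with Jensen's inequality, shows that every set $I$ of $k$ coordinates satisfies

$$\sum_{l\in I}u(l)^2\le\frac{2k}n(V_*+V)\Big(\log\frac Nk+\Pi(u,V)+\frac V{2V_*}\Big).$$

Using $\sqrt{ab}\le ta/4+b/t$ with $a=V_*+V$, we obtain, for $j=J$,

$$W_j\le\frac t2V_j+\frac k{tn}\Big(1+2\log\frac Nk+2\Pi(u_j,V_j)\Big).$$

Backward induction extends this to $j=j_0$, where $\Pi(0,0)=1$. $\square$

*Proof of Theorem 2.1.* **Step 1: the profile of a signal.** Index the columns of block $i$ by $iQ+1,\dots,iQ+p$, where $Q\ge n+p$ is a multiple of $n$. Then $(Ax)_t=n^{-1/2}\sum_lx_l\xi_{t-l}$ with independent signs $\xi_\tau$. The support of a $k$-sparse vector occupies at most $k_*$ residues modulo $n$.

Let $\chi(t)=\min\{1,16t/(\delta n),16(n-t)/(\delta n)\}$ on $[0,n]$, extended by zero. For $C_\delta$ large we have $n^{-1}\sum_t\chi(t)^2\ge1-\delta/4$. Put

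$$K(\omega)=\frac1n\sum_t\chi(t)e(t\omega),\qquad K_\theta(\omega)=K(\omega-\theta/n).$$

Two summations by parts give $|K(\omega)|\le\min\{1,C/(\delta n^2\operatorname{dist}(\omega,\mathbb Z)^2)\}$. Hence $\sum_{\theta\in\mathbb Z_n}|K_\theta|\le C_\chi$, where $C_\chi$ depends only on $\delta$. With $\tilde x(\omega)=\sum_lx_le(-l\omega)$, define

$$y_\theta(x)=\frac1{\sqrt n}\sum_{t=1}^n\chi(t)(Ax)_te(-\theta t/n),\qquad\sigma_x(\theta)=\frac1{C_\chi}\int_0^1|\tilde x|^2|K_\theta|\,d\omega.$$

The isometry $\xi_\tau\mapsto e(\tau\omega)$ sends $y_\theta(x)$ to $K_\theta\tilde x$. Using $|K|\le1$ and Cauchy–Schwarz, we get, for arbitrary $z_\theta\in\mathbb R^N$,

$$\mathbb E|y_\theta(x)|^2\le C_\chi\sigma_x(\theta),\qquad\mathbb E\Big|\sum_\theta y_\theta(z_\theta)\Big|^2\le C_\chi^2\sum_\theta\sigma_{z_\theta}(\theta).\tag{11}$$

Also $\sum_\theta\sigma_x(\theta)\le\|x\|_2^2$, and $\sigma_x\le1/n$ when $x$ is a coordinate vector.

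From now on $x$ ranges over the $k$-sparse unit vectors. Let $(\zeta_l)$ be a real centered stationary Gaussian sequence with the even spectral density $|K|/C_\chi$. The function $f(t)=n\sum_{l\equiv t\ (\mathrm{mod}\ n)}x_l\zeta_l$ shows that $\sigma_x$ is an $L$-profile with $L=n/k_*$.

We have $L\ge C_\delta\log(ek_*)$ and $\log n=\log L+\log k_*$. So for any prescribed $\gamma\le\delta/(4C_\chi)$, Proposition 2.2 applies once $C_\delta$ is large. Fix the resulting deterministic sets $B_j(x)$, and put

$$Q_x=\sum_j\sum_{\theta\in B_j(x)}|y_\theta(x)|^2,\qquad Z=\sup_x|Q_x-\mathbb EQ_x|.$$

By Parseval's identity, (3) and (11),

$$Q_x\le\|Ax\|_2^2,\qquad\mathbb EQ_x\ge1-\delta/2.\tag{12}$$

It remains to show that $Z\le\delta/2$ with the stated probability.

**Step 2: comparison with independent Gaussian vectors.** Write $Q_x=\xi^{\mathrm T}\Gamma_x\xi$ with $\Gamma_x$ real and positive semidefinite. The diagonal terms are constant, so decoupling [1, Theorem 8.11] gives

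$$\mathbb EZ\le4\,\mathbb E\sup_x\Big|\sum_j\sum_{\theta\in B_j(x)}\operatorname{Re}\big(y_\theta(x)\overline{y'_\theta(x)}\big)\Big|,$$

where primes denote independent copies.

Let $g_{j\theta}$ be independent centered Gaussian vectors with $\mathbb E\langle g_{j\theta},z\rangle^2=\sigma_z(\theta)$ for all $z\in\mathbb R^N$. Consider any bounded family of arrays $(z_{j\theta})$ of vectors, each with at most one nonzero vector for every $\theta$. A difference of two arrays has at most two. Replace the signs by Gaussian variables, and then use (11) in the Sudakov–Fernique inequality [21]. This gives

$$\mathbb E\sup_z\Big|\sum_{j,\theta}\operatorname{Re}y_\theta(z_{j\theta})\Big|\le CC_\chi\,\mathbb E\sup_z\Big|\sum_{j,\theta}\langle g_{j\theta},z_{j\theta}\rangle\Big|,$$

and likewise for imaginary parts. Split $\operatorname{Re}(y\bar y')=\operatorname{Re}y\operatorname{Re}y'+\operatorname{Im}y\operatorname{Im}y'$. Since the $B_j(x)$ are disjoint, we may apply the comparison to each factor in turn, conditioning on the other. We obtain

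$$\mathbb EZ\le CC_\chi^2\,\mathbb E\sup_x|\langle a(x),a'(x)\rangle|,\qquad a_{j\theta}(x)=1_{B_j(x)}(\theta)\langle g_{j\theta},x\rangle.\tag{13}$$

**Step 3: the Gaussian estimate.** Fix $r\ge1$, and let $b_{j\theta}$ be $a_{j\theta}$ clipped to $[-r\sqrt{\mu_j},r\sqrt{\mu_j}]$. By (3), $\|b\|_2\le15r$.

Let $v_j(\theta)$ be $a_{j\theta}$ rounded toward zero to a multiple of $r\sqrt{\mu_j}$. Then $\|a-b\|_2\le\|v\|_2$ and $\langle v,a\rangle\ge\|v\|_2^2$. Put $\vartheta=\sum_{z\in\mathbb Z}e^{-r^2z^2/16}$. To a vector $r\sqrt{\mu_j}z$ with $z\in\mathbb Z^B$, assign the length

$$\ell_j(B)+r^2\|z\|_2^2/16+|B|\log\vartheta,$$

minimized over $B$. These lengths satisfy the hypothesis of Lemma 2.5. With $t=1/2$, the expression inside that supremum is at least $\frac14\|v\|_2^2-4\gamma-800\log\vartheta$. Therefore

$$\eta^2:=\mathbb E\sup_x\|a-b\|_2^2\le C\big(\alpha+\gamma+e^{-r^2/16}\big).$$

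By symmetry of the $g_{j\theta}$, we may attach independent signs to the terms of $\langle b,b'\rangle$. Write $4bb'=(b+b')^2-(b-b')^2$ in each coordinate. The contraction principle [21, Theorem 4.12], applied first to the squares and then to the clipping, yields

$$\mathbb E\sup_x|\langle b,b'\rangle|\le Cr\,\mathbb E\sup_x\Big|\sum_{j,\theta}\sqrt{\mu_j}\,a_{j\theta}(x)\Big|\le Cr\sqrt{\alpha+\gamma}.$$

The last inequality is Lemma 2.5 for $\pm x$, with $v_j=\sqrt{\mu_j}1_{B_j(x)}$ and $t=\sqrt{\alpha+\gamma}$. Substituting in (13),

$$\mathbb EZ\le CC_\chi^2\big(r\sqrt{\alpha+\gamma}+r\eta+\eta^2\big).$$

Choose $r$ large, then $\gamma$ small, and then $C_\delta$ large. Since $\alpha\le1/C_\delta$, this makes $\mathbb EZ\le\delta/4$.

**Step 4: the probability.** We use [22, Theorem 17]. It concerns $Z=\sup_\Gamma\xi^{\mathrm T}\Gamma\xi$ over a family of symmetric matrices with zero diagonal. With $U=\sup\|\Gamma\|$ and $V=\mathbb E\sup\|\Gamma\xi\|_2^2$, it states that

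$$\Pr(Z\ge\mathbb EZ+t)\le\exp\big(-t^2/(32V+65Ut/3)\big).$$

Apply this to the off-diagonal parts of $\pm\Gamma_x$. Let $x^i$ be the part of $x$ in block $i$. The blocks use disjoint seeds, so Young's convolution inequality gives $\|\Gamma_x\|\le n^{-1}\sum_i\|x^i\|_1^2\le k_*/n$. Also $\operatorname{tr}\Gamma_x\le1$. Hence $U\le k_*/n$ and $V\le2(k_*/n)(2+\mathbb EZ)$. Taking $t=\delta/4$ and using (12) completes the proof. $\square$

### 2.3 Tightness of the Bound

**THEOREM 2.6 (NECESSARY NUMBER OF ROWS).** *For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, if $k\ge2$ and the matrix (1) satisfies (2) with probability at least $1/2$, then $n\ge c_\delta n_*$.*

*Proof.* Clearly $n\ge k$. The first term of $n_*$ comes from a standard packing argument. Let $s=\lfloor k/2\rfloor$, and consider the vectors in $\{0,\pm1\}^N$ with exactly $s$ nonzero entries. The average of $\|Ax\|_2^2$ over them is $s$, so at least half satisfy $\|Ax\|_2^2\le2s$. Each vector has at most $4^s(4eN/s)^{s/4}$ of these vectors within distance $\sqrt{s/2}$.

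If $N/s$ exceeds a large constant, we can thus choose at least $(N/s)^{s/2}$ vectors whose images are $\sqrt{(1-\delta)s/2}$-separated in a ball of radius $\sqrt{2s}$. Comparing volumes gives $n\ge c_\delta k\log(eN/k)$. For bounded $N/s$ this follows from $n\ge k$.

For the second term we may assume that $k_*$ is large in terms of $\delta$. Suppose $n\le c'k_*\log k_*$ with $c'\le1$. Put

$$d=\lceil\log^2k_*\rceil,\quad b=\lfloor k_*/d\rfloor,\quad\ell=db,\quad R=\lceil n/\ell\rceil+1\le2c'\log k_*+2,\quad\rho=\sqrt{1-\delta}/6.$$

For integers $0<a<b/2$, let $x_a$ have entries $\ell^{-1/2}e(al/b)$ in the first $\ell$ columns and zeros elsewhere. Note that (2) extends to complex vectors. Number the relevant seed signs consecutively from 1, extend them independently to length $R\ell$, and set

$$S_a(t)=\ell^{-1/2}\sum_{\tau=1}^t\xi_\tau e(-a\tau/b).$$

The entries of $\sqrt nAx_a$ have moduli $|S_a(t+\ell)-S_a(t)|$ for $0\le t<n$.

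Let $\mathcal E_a$ be the event that $|S_a(r\ell+ib)-S_a(r\ell)|\le\rho$ for all $0\le r<R$ and $1\le i\le d$. By Hoeffding's inequality, with probability tending to one as $k_*\to\infty$, no $S_a$ moves by more than $\rho$ in fewer than $b$ steps. If some $\mathcal E_a$ also occurs, then $\|Ax_a\|_2\le5\rho$ and (2) fails.

The real and imaginary parts of the increments over successive stretches of $b$ steps have variance $1/(2d)$. They are uncorrelated, also for distinct $a$. If they were Gaussian, the events $\mathcal E_a$ would be independent with a common probability $P\ge\pi_0^R$. Here $\pi_0>0$ is the probability that standard complex Brownian motion stays within distance $\rho$ of the origin up to time one. For $c'$ small in terms of $\delta$, we have $P\ge\pi_0^2k_*^{-1/10}$.

Bentkus [23] proved that a sum of independent centered vectors $X_\tau\in\mathbb R^q$ with total covariance $I$ matches the Gaussian probability of every convex set within $Cq^{1/4}\sum\mathbb E\|X_\tau\|_2^3$. For $\mathcal E_a$ and $\mathcal E_a\cap\mathcal E_{a'}$, this error is at most $C(Rd)^{5/4}b^{-1/2}\le Ck_*^{-2/5}$. By Chebyshev's inequality, the probability that no $\mathcal E_a$ occurs is at most

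$$C\Big(\frac1{bP}+\frac{k_*^{-2/5}}{P^2}\Big),$$

which tends to zero. This contradicts the hypothesis. $\square$

## 3. CONSEQUENCES FOR SPARSE SIGNAL PROCESSING

Apply Theorem 2.1 with $\delta=1/2$ and sparsity $\min\{101k,N\}$. If $n\ge Cn_*$, then with probability at least $1-e^{-cn/k_*}$,

$$\|Az\|_2^2\ge\tfrac12\|z\|_2^2\quad\text{for all $101k$-sparse }z.\tag{14}$$

Maurey's sampling argument, used as in [18, 19], extends this to all vectors. Given $z\ne0$, let $z'$ be the average of $s=101k$ independent signed coordinate vectors of length $\|z\|_1$, each with mean $z$. The matrix $\Gamma=A^{\mathrm T}A-\frac12I$ has diagonal entries $\frac12$, so

$$0\le\mathbb E\,z'^{\mathrm T}\Gamma z'=\Big(1-\frac1s\Big)z^{\mathrm T}\Gamma z+\frac{\|z\|_1^2}{2s}.$$

Thus (14) implies

$$\|z\|_2\le\sqrt2\,\|Az\|_2+\frac{\|z\|_1}{10\sqrt k}\qquad(z\in\mathbb R^N).\tag{15}$$

**THEOREM 3.1 (UNIFORM RECOVERY OF SPARSE SIGNALS).** *Let $A$ be as in (1), with $n\ge Cn_*$. With probability at least $1-e^{-cn/k_*}$, the following holds simultaneously for all $x\in\mathbb R^N$ and all $y=Ax+w$ with $\|w\|_2\le\eta$. Every minimizer $\widehat x$ of $\|z\|_1$ subject to $\|Az-y\|_2\le\eta$ satisfies*

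$$\|\widehat x-x\|_2\le4\eta+\frac1{4\sqrt k}\min_{|\mathcal S|\le k}\|x_{\mathcal S^c}\|_1.$$

*In particular, every $k$-sparse signal is recovered exactly when $\eta=0$.*

*Proof.* Let $d=\widehat x-x$ and $|\mathcal S|\le k$. Then $\|Ad\|_2\le2\eta$. The inequality $\|\widehat x\|_1\le\|x\|_1$ gives $\|d\|_1\le2\sqrt k\|d\|_2+2\|x_{\mathcal S^c}\|_1$. Substitute both bounds in (15). $\square$

Compared with Theorem 3.1 of [3], this saves a factor of $\log N$ and removes the $\log^3N$ term, the restriction on $m$ and the random signal model. It also allows noise and approximate sparsity.

For model selection we use Zhang's multi-stage method [20]. Starting from $\mathcal S_0=\emptyset$, compute

$$x^r\in\arg\min_z\ \tfrac12\|y-Az\|_2^2+\tau\sum_{i\notin\mathcal S_{r-1}}|z_i|,\qquad\mathcal S_r=\{i:|x_i^r|>17\tau\}.$$

**THEOREM 3.2 (MODEL SELECTION WITHOUT A SIGNAL PRIOR).** *Let $A$ be as in (1), with $n\ge Cn_*$. With probability at least $1-e^{-cn/k_*}$, it has the following property. Let $\nu>0$, and let $x$ be any $k$-sparse signal whose support $\mathcal S$ satisfies $\min_{i\in\mathcal S}|x_i|\ge140\nu\sqrt{\log N}$. If $y=Ax+w$ with $w\sim\mathcal N(0,\nu^2I)$, and $\tau=4\nu\sqrt{\log N}$, then $\mathcal S_r=\mathcal S$ for all $r>\log_2k$, with probability at least $1-1/N$ over $w$.*

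*Proof.* Assume (14), and let $\bar x$ be the least-squares estimate supported on $\mathcal S$. The entries of $\bar x-x$ have variance at most $2\nu^2$. The entries of $A^{\mathrm T}(y-A\bar x)$ vanish on $\mathcal S$ and have variance at most $\nu^2$ elsewhere. With probability at least $1-1/N$, therefore,

$$\|A^{\mathrm T}(y-A\bar x)\|_\infty\le\tau/2,\qquad\min_{i\in\mathcal S}|\bar x_i|\ge34\tau.$$

Put $d=x^r-\bar x$, $\Delta=\mathcal S\triangle\mathcal S_{r-1}$ and $U=\mathcal S\cup\mathcal S_{r-1}$, and suppose inductively that $|\Delta|\le k$. Comparing the objective at $x^r$ and $\bar x$ gives

$$\tfrac12\|Ad\|_2^2\le\tau\|d_\Delta\|_1-\tfrac\tau2\|d_{U^c}\|_1.$$

Hence $\|d\|_1\le4\sqrt k\|d\|_2$, and (15) yields $\|d\|_2^2\le6\|Ad\|_2^2\le12\tau\sqrt{|\Delta|}\,\|d\|_2$. Every $i\in\mathcal S\triangle\mathcal S_r$ has $|d_i|\ge17\tau$. Thus $|\mathcal S\triangle\mathcal S_r|\le(12/17)^2|\Delta|\le|\Delta|/2$, and the claim follows by induction. $\square$

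This removes the signal prior, the restriction on $m$ and the $\log^3N$ term from Theorem 3.2 of [3]. In exchange, it uses about $\log_2k$ convex programs instead of one, and a larger constant in the condition on the nonzero entries.

## 4. CONCLUSIONS

For Toeplitz-block matrices with random sign seeds, fixed distortion and $k\ge2$, the lower isometry bound requires exactly the order $k\log(eN/k)+k_*\log k_*$ of rows. That many rows also suffice for uniform sparse recovery and, when the nonzero entries are large enough, for model selection.

The constant $C_\delta$ produced by our proof is very large, and the argument does not cover arbitrary fixed sets of rows. Our converse also concerns the bound (2) only. When $k_*\log k_*$ is the dominant term, we have not determined whether noiseless $\ell_1$ recovery is possible with fewer rows.
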